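# The Exact Reach of SympFNO: Modular Symbols as the Obstruction to Smooth Universality

Claude

*Autonomous unpublished manuscript*

## Abstract

The Symplectic Fourier Neural Operator (SympFNO) has no hidden channels and relies on depth for its expressive power. We determine exactly which Hamiltonian dynamics it can approximate with all derivatives, on an arbitrary periodic grid with all modes retained. Besides the visible symmetries, its layers preserve a family of Poisson homomorphisms with values in an algebra of modular symbols. We prove that these impose the only further constraints. On a ring of $N$ points, SympFNO is universal with all derivatives precisely when $N\le 8$ or $N=10$. For other $N$, universality first fails at the third derivative if $N$ is a prime or twice a prime, and at the first derivative otherwise. For prime $N$, the number of independent quartic Hamiltonians out of reach is the genus of the modular curve $X_1(N)$. One additional explicit layer removes every obstruction.

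## 1 Introduction

A learned Hamiltonian model is often used for more than predicting states. Linear stability depends on the Jacobian of the time step, and the leading nonlinear frequency shifts depend on its third derivatives. It therefore matters whether an architecture can approximate a flow together with its derivatives.

SympFNO (Doan et al., 2026) alternates mode-wise shears with pointwise shears and rotations, all acting on a single pair of fields $(q,p)$. Its authors avoid lifting to extra channels and suggest, in their Remark 1, that depth makes up for the missing parameters. They prove that it realizes real symplectic Fourier multipliers and approximates split-step maps.

We ask what unlimited depth achieves. Every SympFNO fixes zero and commutes with translations and with the spatial reflection. One might expect these to be the only restrictions, but on all except nine rings there are others.

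### 1.1 Our Contributions

We construct differential operators $\delta_B$, indexed by the subgroups $B$ of the frequency group, whose coefficients are modular symbols. They respect products and Poisson brackets (Theorem 1). Our main results show that they cut out exactly the Lie algebra of SympFNO (Theorem 2) and exactly the smooth Hamiltonians whose flows it approximates with all derivatives (Theorem 3).

We then obtain (i) the number of missing quartic Hamiltonians (Theorem 4); (ii) the sharp order of universality on every grid (Theorem 5); and (iii) a repair that needs no lifting (Theorem 6). Section 5 gives a short-range Hamiltonian that is smoothly approximable on ten sites but not on eleven.

### 1.2 Related Works

Symplectic networks without weight sharing are universal with derivatives (Turaev, 2003; Jin et al., 2020). Among operators, SympNO approximates Hamiltonian flows uniformly on compact sets, using hidden channels and position-dependent coefficients (Zhang et al., 2026). That paper also notes that translation equivariance limits the operator of Makara et al. (2026). Our obstructions concern targets that already have all the symmetries of the network.

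Control under symmetry has been studied for equivariant flow networks (Li et al., 2022) and for translation-invariant quadratic Hamiltonians (Kraus et al., 2007). Marvian (2022) found phase constraints between the charge sectors of symmetric quantum circuits. Our lowest-order obstruction, a determinant, is similar in spirit. The higher ones are not visible in the Jacobian.

Poisson algebras of invariants provide the closest algebraic precedents. Wallach (1993) showed that the permutation invariants of $(q,p)$ are Poisson-generated by those of $q$ alone and of $p$ alone. Theorems 1 and 4 show that this fails for most dihedral permutation groups. Etingof et al. (2012) study Poisson traces for finite groups. The exponential of a contraction defines the trace of Conant et al. (2013), who find modular forms in the abelianization of a Lie algebra of symplectic derivations.

Modular symbols and their three-term relation are due to Manin (1972). Borisov and Gunnells (2001) related them to products of weight-one Eisenstein series. The higher symbol groups used here were introduced by Kontsevich et al. (2023) for equivariant birational geometry. We take those groups and their dimensions from the literature. To our knowledge, their role in Hamiltonian dynamics is new.

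## 2 Preliminaries

A periodic grid is a finite abelian group $X$ of order $N$. Let $A$ be its frequency group, written additively, with characters $\chi_k$. The phase space is $V=\mathbb R^X\times\mathbb R^X$. Put $q_k=N^{-1/2}\sum_x q(x)\overline{\chi_k(x)}$, and define $p_k$ likewise. Then
$$\{F,G\}=\sum_{k\in A}\big(\partial_{q_k}F\,\partial_{p_{-k}}G-\partial_{p_k}F\,\partial_{q_{-k}}G\big).$$

A frequency $k$ is *real* if $2k=0$. A monomial is *balanced* if the frequencies of its factors sum to zero. Balanced monomials span the algebra $R$ of complex translation-invariant polynomials. The reflection $x\mapsto -x$ acts by $\sigma q_k=q_{-k}$ and $\sigma p_k=p_{-k}$, and we write $\pi F=F+\sigma F$. For a subgroup $B\subseteq A$, let $V_B$ be the symplectic subspace of states with spectrum in $B$.

The *mode momenta*
$$\mu_k=q_kp_{-k}-q_{-k}p_k=-\mu_{-k}$$
take imaginary values and Poisson-commute with each other.

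The layers of Doan et al. (2026) use equal real weights at $k$ and $-k$. Each layer is a composition of flows of the *generators*
$$q_kq_{-k},\quad p_kp_{-k},\quad \sum_x q(x)^n,\quad \sum_x p(x)^n,\quad \sum_x\big(q(x)^2+p(x)^2\big)^n\qquad(n\ge2),$$
and each such flow is itself a layer. We allow all modes, depths and polynomial degrees, so the networks form the group $\mathcal G$ generated by these flows. Let $\mathfrak g$ be the real Lie algebra generated by the generators. It is graded by polynomial degree.

**Definition 1** (Reach and universality). *Let $0\le s\le\infty$. A smooth Hamiltonian $H$ is $C^s$-reachable if every flow map $\phi_H^t$ is, on its domain, a $C^s_{\rm loc}$ limit of elements of $\mathcal G$. It is admissible if it is real, is invariant under translations and $\sigma$, and satisfies $H(0)=0$ and $dH(0)=0$. SympFNO is $C^s$-universal on $X$ if every admissible $H$ is $C^s$-reachable.*

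Up to an additive constant, every reachable Hamiltonian is admissible.

## 3 Methodology

A cubic potential couples frequencies in triples with $a+b+c=0$. The bracket of two such couplings produces the combination $\mu_a\mu_b+\mu_b\mu_c+\mu_c\mu_a$. To detect what the network cannot produce, we evaluate Hamiltonians in an algebra where these combinations vanish.

### 3.1 Symbol Algebra

**Definition 2** (Symbol algebra). *For a finite abelian group $Q$, let $\mathcal M(Q)=\bigoplus_r\mathcal M_r(Q)$ be the commutative $\mathbb C$-algebra with degree-one generators $[a]$, $a\in Q$, and relations*
$$[-a]=-[a],\qquad [a][b]+[b][c]+[c][a]=0\quad\text{whenever }a+b+c=0.$$

The relations give $[0]=0$ and $[a]^2=0$. Hence $\mathcal M_r(Q)=0$ for $r>|Q|/2$.

**Remark 1** (Relation to known groups). The relations respect the subgroup generated by the entries of a monomial. For $r\ge2$, the summand of $\mathcal M_r(Q)$ belonging to a nonzero subgroup is the complexification of the corresponding group $\mathcal M_r^-$ of Kontsevich et al. (2023).

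### 3.2 Symbol Maps

**Definition 3** (Symbol maps and neutrality). *For a subgroup $B\subseteq A$ and a smooth translation-invariant function $F$, put*
$$\Delta_B=\frac12\sum_{k\in A}[k+B]\,\partial_{q_k}\partial_{p_{-k}},\qquad \delta_BF=\big(e^{\Delta_B}F\big)\big|_{V_B}.$$
*Thus $\delta_BF$ is a function on $V_B$ with values in $\mathcal M(A/B)$. We call $F$ neutral at $B$ if $\delta_BF=F|_{V_B}$, and neutral if this holds for every $B$.*

Neutrality is the finite system of linear conditions $\Delta_B^rF|_{V_B}=0$, $r\ge1$, each of differential order at most $N$. Direct calculation gives
$$\delta_B\mu_k=\mu_k\quad(k\in B),\qquad \delta_B\mu_k=[k+B]\quad(k\notin B).\tag{1}$$

### 3.3 Advection Layer

The following layer, which is not part of SympFNO, shifts each mode by an amount depending on the mean of $q$.

**Definition 4** (Advection layer). *Given odd functions $\alpha,\beta:A\to\mathbb R$, the layer fixes $q_0$ and maps*
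$$(q_k,p_k)\mapsto e^{i(\alpha_k+\beta_kq_0)}(q_k,p_k)\quad(k\ne0),\qquad p_0\mapsto p_0-\frac i2\sum_k\beta_k\mu_k.$$

It is symplectic, being the time-one flow of the real Hamiltonian $\frac i2\sum_k(\alpha_k+\beta_kq_0)\mu_k$.

## 4 Theoretical Framework

### 4.1 Preserved Structure

We first show that combining layers can never destroy neutrality.

**Theorem 1** (Symbol maps are Poisson homomorphisms). *For all smooth translation-invariant $F,G$ and every $B$,*
$$\delta_B(FG)=\delta_BF\,\delta_BG,\qquad \delta_B\{F,G\}=\{\delta_BF,\delta_BG\},$$
*where the last bracket is that of $V_B$. The neutral functions therefore form a Poisson algebra. It contains all translation-invariant functions of $q$ alone or of $p$ alone, and all sums $\sum_xf(q(x),p(x))$. In particular, it contains $\mathfrak g$. See Appendix B.1.*

### 4.2 Expressivity

The next two theorems say that there is no other obstruction.

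**Theorem 2** (The Lie algebra of SympFNO). *On every grid, $\mathfrak g$ is the space of neutral admissible polynomials. See Appendix B.2.*

**Theorem 3** (Exact reach). *On every grid, an admissible Hamiltonian is $C^\infty$-reachable if and only if it is neutral. See Appendix B.3.*

In degree four, the defect is a space of classical modular symbols. Let $\varphi$ be Euler's function, with $\varphi(m/2)=0$ for odd $m$. Put $d(m)=0$ for $m\le4$, and
$$d(m)=1-\frac{\varphi(m)+\varphi(m/2)}2+\frac{m\varphi(m)}{24}\prod_{\ell\mid m,\ \ell\text{ prime}}\Big(1+\frac1\ell\Big)\qquad(m\ge5).$$

**Theorem 4** (Missing quartic Hamiltonians). *The quartic part of $\mathfrak g$ has codimension $\dim\mathcal M_2(A)$ among admissible quartic forms. For $X=\mathbb Z_N$, this equals $\sum_{m\mid N}d(m)$. For prime $N\ge5$, it equals $(N-5)(N-7)/24$, the genus of $X_1(N)$. See Appendix B.4.*

The first nontrivial condition determines how many derivatives can always be matched.

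**Theorem 5** (Sharp order of universality).

*(a) If $A$ has a subgroup $B$ such that both $B$ and $A/B$ contain an element of order greater than two, then SympFNO is $C^0$-universal but not $C^1$-universal.*

*(b) If there is no such $B$ and $\mathcal M_2(A)\ne0$, then it is $C^2$-universal but not $C^3$-universal.*

*(c) Otherwise it is $C^\infty$-universal.*

*For $X=\mathbb Z_N$, case (c) occurs exactly for $N\le8$ and $N=10$. Case (b) occurs exactly when $N\ge11$ is a prime or twice a prime. Every grid with two sides of length at least three falls under (a). See Appendix B.5.*

The obstruction can be removed without adding channels.

**Theorem 6** (Repair). *If Advection layers are added to $\mathcal G$, then on every grid each smooth translation-invariant Hamiltonian with $dH(0)=0$ is $C^\infty$-reachable. See Appendix B.6.*

## 5 Worked Examples

All values in this section are exact.

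Table 1: Theorems 4 and 5 on rings of $N$ points.

| $N$ | 1–8, 10 | 9 | 11 | 12 | 13 | 14 | 32 | 64 | 127 | 128 |
|---|---|---|---|---|---|---|---|---|---|---|
| Largest universal order | $\infty$ | 0 | 2 | 0 | 2 | 2 | 0 | 0 | 2 | 0 |
| Missing quartics | 0 | 1 | 1 | 2 | 2 | 1 | 24 | 129 | 610 | 594 |

**Eleven sites.** Consider the admissible Hamiltonian
$$H=\sum_xq(x)^2\big(p(x+1)p(x+3)+p(x-1)p(x-3)\big).$$
In position coordinates, $\Delta_0=\sum_{x,y}\tau(x-y)\partial_{q(x)}\partial_{p(y)}$, where $\tau(j)=\frac1{2N}\sum_k[k]\chi_k(j)$ is odd in $j$. Hence $\frac12\Delta_0^2H=4N\tau(1)\tau(3)$.

Let $N=11$. Define $\epsilon$ on $\mathbb Z_{11}$ to be $1$ at $3,4$, to be $-1$ at $7,8$, and to vanish elsewhere. It is odd and invariant under inversion. It sums to zero on each of the orbits $\{1,9,5\}$, $\{2,4,7\}$, $\{3,6,8\}$ of $u\mapsto-1-1/u$. Thus $[k][l]\mapsto\epsilon(l/k)$, for $k,l\neq0$, defines a linear functional on $\mathcal M_2(\mathbb Z_{11})$. Its value on $4N\tau(1)\tau(3)$ is
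$$\frac1{11}\sum_u\epsilon(u)\sum_{k\ne0}\chi_k(1+3u)=\epsilon(7)=-1.$$
So $H\notin\mathfrak g$. By Lemma 2 below and Theorem 5, $H$ is $C^2$-reachable but not $C^3$-reachable on eleven sites. On ten sites it is $C^\infty$-reachable.

**Standard benchmarks.** The five Hamiltonians tested by Doan et al. (2026) are sums of the types listed in Theorem 1, so they are neutral. The obstruction requires interactions that mix $q$ and $p$ across different sites.

## 6 Discussion

Depth does not fully replace lifting in SympFNO, and modular symbols measure exactly what is lost. The negative results remain valid when modes are truncated.

The positive results use all modes of a fixed grid and give no bound on depth. We classify Hamiltonians whose entire flow is approximable, and do not describe every individual map in the closure of $\mathcal G$. Whether the Advection layer helps in training has not been tested.

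## A Additional Theory

**Lemma 1** (Product formulas). *The $C^s$-reachable Hamiltonians form a Lie algebra, closed among smooth functions under $C^{s+1}_{\rm loc}$ convergence.*

*Proof.* This is standard. The Lie–Trotter formula and the commutator formula express the flows of a sum and of a bracket as locally uniform limits of compositions of the two given flows (Abraham and Marsden, 1978, Section 2.1). By Grönwall's inequality, locally uniform convergence of vector fields to a smooth field implies that of their flows. Apply both facts to the vector fields prolonged to jets of each finite order at most $s$. □

**Lemma 2** (Jets at zero). *If $H$ is admissible and $C^s$-reachable, with $1\le s<\infty$, then its Taylor polynomial of degree $s+1$ at zero lies in $\mathfrak g$.*

*Proof.* The quadratic part of $\mathfrak g$ is the Lie algebra of the closed group $L\cong\prod_{\{k,-k\}}SL_2(\mathbb R)$ of multipliers. The $s$-jets of the vector fields of the higher parts form a Lie algebra $\mathfrak n$. The $s$-jets tangent to the identity form a simply connected nilpotent group, so $\exp\mathfrak n$ is a closed subgroup. It is normalized by $L$.

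Hence $L\exp\mathfrak n$ is a closed Lie group of jets with Lie algebra $\operatorname{Lie}(L)\oplus\mathfrak n$. It contains the jets of $\mathcal G$, and therefore those of all $\phi_H^t$. Differentiate at $t=0$. □

Put $U=(\mathfrak g\otimes\mathbb C)\oplus\operatorname{span}(1,q_0,p_0)$. Brackets with the quadratic generators give, up to constants, the operators
$$\mathsf e_k=\sum_{l\in\{k,-k\}}q_l\partial_{p_l},\qquad \mathsf f_k=\sum_{l\in\{k,-k\}}p_l\partial_{q_l}.$$
They generate commuting copies of $\mathfrak{sl}_2$, commute with $\sigma$, and kill every $\mu_l$.

The *multidegree* of a monomial in $q$ lists its degree in each pair $\{q_k,q_{-k}\}$. If an element of $U$ depends only on $q$, the operators $[\mathsf e_k,\mathsf f_k]$ show that each of its multidegree components lies in $U$.

**Lemma 3** (The zero mode supplies products). *$U$ is a Poisson algebra.*

*Proof.* Binary forms of a given degree are an irreducible $\mathfrak{sl}_2$-module. So all polynomial sums $\sum_xf(q(x),p(x))$ lie in $U$, and the rotation generators are redundant. The derivations $\partial_{q_0},\partial_{p_0}$ therefore map the generators into $U$. By induction on bracket length they preserve $U$, so $U$ is a Lie algebra.

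Let $S_n=\sum_xq(x)^n$. One of its components is a nonzero multiple of $q_0^n$, so $W=\mathbb C[q_0,p_0]\subseteq U$. Let $U'$ consist of the polynomials $F$ free of $q_0,p_0$ with $WF\subseteq U$. For $F,G\in U'$ and $w\in W$,
$$\{wF,G\}=w\{F,G\},\qquad \{wF,p_0G\}=(\partial_{q_0}w)FG+wp_0\{F,G\}.$$
Thus $U'$ and $W\otimes U'\subseteq U$ are Poisson algebras.

If $F$ is free of $q_0,p_0$ and $q_0F\in U$, then $F\in U'$, because $\{q_0F,w\}=(\partial_{p_0}w)F$. Put $S_n'=S_n|_{q_0=0}$. The part of $S_{n+1}$ linear in $q_0$ is a nonzero multiple of $q_0S_n'$. So $U'$ contains all multidegree components of all $S_n'$, including $q_kq_{-k}$ for $k\ne0$. Each $S_n$ is a combination of the $q_0^jS'_{n-j}$. The same holds for $p$. Hence $W\otimes U'$ contains the generators and equals $U$. □

Let $\mathbb C[\mu]$ be the polynomial ring in one $\mu_k$ for each non-real pair $\{k,-k\}$. Let $\mathbb C[\mu_B]$ be the subring using only $k\in B$.

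By the Clebsch–Gordan rule, the common kernel of the $\mathsf e_k$ on all polynomials is the polynomial ring $\mathbb C[q]\otimes\mathbb C[\mu]$. Its elements are the *highest vectors*. Let $\operatorname{pr}$ be the projection onto it along the sum of the images of the $\mathsf f_k$. This projection preserves every submodule, commutes with $\sigma$, is $\mathbb C[\mu]$-linear, and factors as a tensor product over the pairs $\{k,-k\}$.

Give a monomial the *weight* $(\deg_{q_k}-\deg_{p_{-k}})_{k\in A}$. Weights add under products and brackets. Put $h_k=q_kp_{-k}$, so that $\mu_k=h_k-h_{-k}$ has weight zero.

**Lemma 4** (Projection rules). *The map $\operatorname{pr}$ preserves weights and kills every weight space with a negative entry. For $M=\prod_kq_k^{n_k}$,*
$$\operatorname{pr}(h_kM)=(n_k+1)\tilde\mu_kM,\qquad\text{where }\ \tilde\mu_k=\frac{\mu_k}{n_k+n_{-k}+2}.$$

*Proof.* The operators $\mathsf e_k,\mathsf f_k$ are homogeneous for the weight, and highest vectors have nonnegative weights. This proves the first claim. For non-real $k$,
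$$\mathsf f_k(q_kq_{-k}M)=\big((n_k+1)h_{-k}+(n_{-k}+1)h_k\big)M.$$
Substitute $h_{-k}=h_k-\mu_k$ and project. For real $k$, the monomial $h_kM$ is a multiple of $\mathsf f_k(q_k^2M)$, and both sides vanish. □

By Theorem 1, $\delta_B$ acts on $\mathbb C[\mu]$ by the substitution (1). For a subgroup $C$, let $\mathcal P_C$ be the space of $f\in\mathbb C[\mu]$ that are neutral at every $B\supseteq C$. It is graded, and it is stable under $\partial/\partial\mu_k$ for $k\in C$. A *$C$-relation* is an expression $e$ of one of these types:

- (L) $\mu_b-\mu_{a+b}$, with $a\in C$ and $b\notin C$;
- (S) $\mu_b^2$, with $b\notin C$;
- (Q) $\mu_a\mu_b+\mu_b\mu_c+\mu_c\mu_a$, with $a+b+c=0$ and $a,b,c\notin C$.

Let $C_e\supsetneq C$ be the subgroup generated by $C$ and the indices of $e$. By Definition 2, the $C$-relations generate the kernel of $\delta_C$ on $\mathbb C[\mu_k:k\notin C]$.

**Lemma 5** (Neutral polynomials in the momenta). *We have $\mathcal P_C=\mathbb C[\mu_C]+\sum_e e\,\mathcal P_{C_e}$, where $e$ ranges over the $C$-relations.*

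*Proof.* For $B\supseteq C$, consider chains $C=B_0\subsetneq\dots\subsetneq B_j=B$ together with $B_{i-1}$-relations $e_i$ satisfying $(B_{i-1})_{e_i}=B_i$. Let $J_B$ be the ideal of $\mathbb C[\mu_B]$ generated by all the products $e_1\cdots e_j$. In particular, $J_C=\mathbb C[\mu_C]$. It suffices to prove $\mathcal P_C=\sum_BJ_B$ for every $C$.

**Step 1. Inclusion of $J_B$.** Let $B'\supseteq C$. If $B'\supseteq B$, then $\delta_{B'}$ fixes $J_B$. Otherwise, in a given chain take the first $i$ with $B_i\not\subseteq B'$. If $e_i$ has no index in $B'$, then $\delta_{B'}e_i=0$ by Definition 2. The remaining possibility is type (Q) with exactly one index, say $c$, in $B'$. Then $[b]=-[a]$ in $\mathcal M(A/B')$, so
$$\delta_{B'}e_i=[a][b]+\mu_c([a]+[b])=0.$$
Thus $\delta_{B'}J_B=0$ whenever $B'\not\supseteq B$, and $J_B\subseteq\mathcal P_C$.

**Step 2. Elimination.** List the subgroups containing $C$ by increasing order. Write $f\in\mathcal P_C$ as $\sum_Bf_B$ with $f_B\in J_B\mathbb C[\mu]$, starting with $f_C=f$. Let $B$ be the first subgroup with $f_B\ne0$. By Step 1, $\delta_B$ kills the later terms, so $g=\delta_Bf_B=\delta_Bf$ has no component of positive symbol degree.

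On $J_B\mathbb C[\mu]=J_B\otimes\mathbb C[\mu_k:k\notin B]$, the map $\delta_B$ acts only on the second factor. Hence $g\in J_B$, and $f_B-g$ lies in $J_B$ times the ideal of $B$-relations. That product is contained in $\sum_{B''\supsetneq B}J_{B''}\mathbb C[\mu]$. So $f-g\in\mathcal P_C$ has a decomposition beginning later in the list. Repeat. □

## B Full Proofs

Let $\mathcal O\subseteq R$ be the space of neutral polynomials. Its defining conditions are homogeneous and have rational coefficients in the monomial basis, and $\sigma\Delta_B=-\Delta_B\sigma$. So $\mathcal O$ is graded and is stable under $\sigma$ and complex conjugation.

### B.1 Proof of Theorem 1

**Step 1. Longer relations** (compare Kontsevich et al., 2023, Lemma 8). Put $E(a_1,\dots,a_j)=\sum_i\prod_{l\ne i}[a_l]$. The relation $[a][b]=[a+b]([a]+[b])$ gives
$$E(a_1,\dots,a_j)=([a_1]+[a_2])\,E(a_1+a_2,a_3,\dots,a_j).$$
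Since $E(a,-a)=0$, induction shows that $E$ vanishes on zero-sum lists of length at least two. Appending $0$ to a list shows that $[a_1]\cdots[a_j]=0$ for every nonempty zero-sum list.

**Step 2. Expansion.** By density we may assume $F,G\in R$. Let $\mathsf m$ denote multiplication, and put
$$\Pi_k=\partial_{q_k}\otimes\partial_{p_{-k}}-\partial_{p_k}\otimes\partial_{q_{-k}},\qquad \Delta'=\frac12\sum_k[k+B]\Pi_k,\qquad Z=e^{\Delta_B}F\otimes e^{\Delta_B}G.$$
The Leibniz rule and the oddness of the symbols give Wick's formulas
$$e^{\Delta_B}(FG)=\mathsf m\,e^{\Delta'}Z,\qquad e^{\Delta_B}\{F,G\}=\mathsf m\,e^{\Delta'}\sum_k\Pi_kZ.$$

Both factors of $Z$ consist of balanced monomials. So $\mathsf m\,\Pi_{k_1}\cdots\Pi_{k_j}Z$ vanishes on $V_B$ unless $\sum_ik_i\in B$. In the first formula, its coefficient is a multiple of $\prod_i[k_i+B]$, so only $j=0$ survives.

The $\Pi_k$ commute, so in the second formula we may symmetrize the coefficient to a multiple of $E(k_1+B,\dots,k_j+B)$. Only $j=1$ with $k_1\in B$ survives, and these terms give the bracket on $V_B$.

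**Step 3. Generators.** The operator $\Delta_B$ kills functions of $q$ alone or of $p$ alone. For $F=\sum_xf(q(x),p(x))$, the derivative
$$\partial_{q_k}\partial_{p_{-k}}F=N^{-1}\sum_xf_{qp}(q(x),p(x))$$
is independent of $k$. Since $\sum_k[k+B]=0$, we get $\Delta_BF=0$. □

### B.2 Proof of Theorem 2

Theorem 1 gives $U\subseteq\pi\mathcal O$. We prove the reverse inclusion by induction on the degree $n$, the cases $n\le1$ being trivial. Taking real elements of degree at least two then gives the theorem.

A finite-dimensional module is generated by its highest vectors. Those of $R$ have the form $\sum_MMf_M$, where $M$ runs over balanced monomials in $q$ and $f_M\in\mathbb C[\mu]$. Let $\langle M\rangle$ be the subgroup generated by the frequencies in $M$. We have $\delta_BM=M$ if $\langle M\rangle\subseteq B$, and $\delta_BM=0$ otherwise. So the sum is neutral exactly when $f_M\in\mathcal P_{\langle M\rangle}$ for every $M$.

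Fix $M=\prod_kq_k^{n_k}$, put $C=\langle M\rangle$, and let $f\in\mathcal P_C$ be homogeneous with $\deg(Mf)=n$. We must show $\pi(Mf)\in U$. By Lemma 5, three cases suffice: $f=1$; $f=eg$ with $g\in\mathcal P_{C_e}$; and $f=\mu_kg$ with $k\in C$ and $g\in\mathbb C[\mu_C]$.

**Step 1. The case $f=1$.** Suppose $M=M_1M_2$, where both factors have degree at least two and $M_1$ has total frequency $k$. By induction, $F=\pi(M_1q_{-k})$ and $G=\pi(M_2q_k)$ lie in $U$. Hence so does
$$\{F,\mathsf f_kG\}=\sum_{l\in\{k,-k\}}\partial_{q_{-l}}F\,\partial_{q_l}G.$$
Up to a positive constant, this expression equals:

1. $\pi(M)+\pi(M_2\,\sigma M_1)$, if $k$ is real;
2. $\pi(M)$, if $k$ is non-real, $M_1=q_aq_b$ with $a,b\ne0$, and $q_{-k}\nmid M_2$.

Let $\mathcal Z$ be the set of balanced monomials with the multidegree of $M$. If $\mathcal Z$ is a single $\sigma$-orbit, then $\pi(M)$ is proportional to a component of $S_n$, and we are done.

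Members of different orbits have the form $M_1M_2$ and $M_2\,\sigma M_1$, where the total frequency of $M_1$ is real. Each $M_i$ has a non-real factor, and hence at least two. By item 1, $\pi(M')+\pi(M'')\in U$ for any $M',M''\in\mathcal Z$ in different orbits. If there are at least three orbits, this gives $\pi(M)\in U$.

Suppose there are exactly two orbits, so that
$$\mathcal Z=\{M_1M_2,\ M_2\,\sigma M_1,\ M_1\,\sigma M_2,\ \sigma M\},\qquad M=M_1M_2.$$
If some member is divisible by $q_lq_{-l}$ with $l$ non-real, then its image under $\pi$ lies in $U$ by induction and Lemma 3, which settles both orbits. Assume no member is.

Choose non-real factors $q_a\mid M_1$ and $q_b\mid M_2$. If item 2 does not apply to the factor $q_aq_b$, then either $a+b$ is real or $q_aq_bq_{-a-b}\mid M$. Reflecting these two or three factors gives a member of $\mathcal Z$ containing $q_{-a}$ and $q_{-b}$, which can only be $\sigma M$. But $M$ has at least four non-real factors, so one of them, $q_l$, was not reflected. Then $q_lq_{-l}\mid\sigma M$, a contradiction. So item 2 applies.

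**Step 2. Brackets with a triad.** A *triad* is a triple $(a,b,c)$ of nonzero frequencies with sum zero. No two of its entries sum to zero.

Let $Y$ be a cubic monomial whose frequencies form a triad. Then $\Delta_BY=0$ for all $B$. Let $M_1$ be a balanced monomial in $q$ such that $\langle M_1\rangle$ contains the triad. Let $g\in\mathcal P_{\langle M_1\rangle}$ be homogeneous with $\deg(M_1g)=n-1\ge3$. We claim that
$$\pi\big(g\operatorname{pr}\{M_1,Y\}\big)\in U\quad\text{if the weight of }M_1\,\sigma Y\text{ has a negative entry.}\tag{2}$$

Indeed, $\{g,Y\}=g'Y$, where $g'$ is a combination of the $\partial g/\partial\mu_k$ with $k$ in the triad. So $g'\in\mathcal P_{\langle M_1\rangle}$. By induction and Lemma 3, $U$ contains
$$\{\pi(M_1g),\pi Y\}-\pi(M_1g')\,\pi Y=\pi\big(g\{M_1,Y\}\big)+\pi Z,$$
where $Z=\{M_1g,\sigma Y\}-M_1g'\sigma Y$ has the weight of $M_1\,\sigma Y$. Applying $\operatorname{pr}$ and Lemma 4 proves (2).

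Now let $(a,b,c)$ be a triad with $q_a\mid M$, and put $T=q_aq_bq_c$. Call the triad *blocked* if the product of the non-real factors of $T$ divides $M$. Take
$$M_1=Mq_{-b}q_{-c}/q_a,\qquad Y=q_ap_bp_c.$$
The weight of $M_1\,\sigma Y$ is the exponent vector of $M\,\sigma T/T$. It has a negative entry unless the triad is blocked. Also,
$$\{M_1,Y\}=\begin{cases}\big((n_{-b}+1)h_{-c}+(n_{-c}+1)h_{-b}\big)M,&b\ne c,\\ 2(n_{-b}+2)h_{-b}M,&b=c.\end{cases}$$
By Lemma 4, its projection is in either case a nonzero multiple of $(\tilde\mu_b+\tilde\mu_c)M$. Thus, for an unblocked triad and homogeneous $g\in\mathcal P_{C+\langle b\rangle}$ with $\deg(Mg)=n-2$,
$$\pi\big((\tilde\mu_b-\tilde\mu_{a+b})Mg\big)\in U.\tag{3}$$
Here $n\ge4$ holds automatically, since $\deg M\ge2$.

**Step 3. The case $f=eg$.**

*Type (L).* By telescoping along the coset $b+C$, we may assume $a\ne0$ and $q_a\mid M$. Outside $C$ we have $\tilde\mu=\mu/2$, so (3) applies unless the triad $(a,b,-a-b)$ is blocked. If it is blocked, then $b$ and $a+b$ are real and $e=0$.

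*Type (S).* We may assume $b$ is non-real. By induction, $q_bq_{-b}\,\pi(Mg)\in U$. Since $\mathsf f_b$ kills $\pi(Mg)$, also $(h_b+h_{-b})\pi(Mg)\in U$. Now use Lemma 3 and
$$\mu_b^2=(h_b+h_{-b})^2-4p_bp_{-b}\,q_bq_{-b}.$$
This identity also shows that every $\mu_k^2$ lies in $U$.

*Type (Q).* Take $M_1=Mq_aq_bq_c$ and $Y=p_{-a}p_{-b}p_{-c}$. If all three indices are real, then $e=0$. Otherwise the weight of $M_1\,\sigma Y$ is negative at the opposite of a non-real index, and (2) applies.

For distinct $a,b,c$,
$$\operatorname{pr}\{M_1,Y\}=\operatorname{pr}\big(M(h_ah_b+h_bh_c+h_ch_a)\big)=\tfrac14Me.$$
For $a=b\ne c$, the bracket is $M(4h_ah_c+h_a^2)$, whose projection is $\frac12Me$ plus a multiple of $M\mu_a^2$. For $a=b=c$, we have $e=3\mu_a^2$. In these last two cases $C_e=C+\langle a\rangle$, so type (S) covers the terms in $\mu_a^2$.

**Step 4. The case $f=\mu_kg$.** If $M=q_aq_{-a}M'$ with $\langle M'\rangle=C$, then $\pi(Mf)=q_aq_{-a}\,\pi(M'f)\in U$ by induction. Assume there is no such factorization.

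Let $\Lambda$ be the space of linear forms $\lambda\in\mathbb C[\mu_C]$ with $\pi(\lambda Mg)\in U$. We first show that $\mu_a\in\Lambda$ whenever $q_a\mid M$. This is trivial for real $a$. For $n_a\ne n_{-a}$, it follows from
$$\{\pi(Mg),\mu_a^2\}=2(n_a-n_{-a})\,\pi(\mu_aMg).$$

Call the remaining frequencies of $M$ *paired*. By our assumption, a paired $a$ has $n_a=1$ and lies outside the subgroup generated by the frequencies of $M$ other than $\pm a$. Consequently, no multiple of a paired $a$ other than $\pm a$ is paired.

Fix a paired $a$ and consider the triads $(a,ja,-(j+1)a)$ for $1\le j\le\operatorname{ord}(a)-2$. If such a triad is unblocked, (3) gives $\tilde\mu_{ja}-\tilde\mu_{(j+1)a}\in\Lambda$. If it is blocked, its last two entries differ from $a$, because $n_a=1$, and they differ from $-a$. Each is then real or an unpaired frequency of $M$, so the same conclusion holds. Summing over $j$ gives $2\tilde\mu_a\in\Lambda$.

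Finally, let $q_a\mid M$ with $a\ne0$, and let $b\in C$. Then $\tilde\mu_b-\tilde\mu_{a+b}\in\Lambda$. This is (3) if $(a,b,-a-b)$ is an unblocked triad, and in every other case both terms lie in $\Lambda$ separately. These $a$ generate $C$ and $\tilde\mu_0=0$, so $\mu_k\in\Lambda$ for all $k\in C$. □

### B.3 Proof of Theorem 3

We will use the following consequence of Theorem 2 and Lemma 1:

$(*)$ An admissible $H$ that is a $C^{s+1}_{\rm loc}$ limit of elements of $\mathcal O$ is $C^s$-reachable.

To see this, average the approximants over $\sigma$, take real parts, and drop their affine terms, which tend to zero.

**Step 1. Sufficiency.** We construct a $C^\infty_{\rm loc}$-continuous operator on translation-invariant functions that fixes neutral functions and maps $R$ into $\mathcal O$. Applying it to polynomial approximants of a neutral $H$ and using $(*)$ proves sufficiency.

For each $B$, choose monomials $f_i$ in the $\mu_k$, $k\notin B$, whose images under $\delta_B$ form a basis of $\bigoplus_{r\ge1}\mathcal M_r(A/B)$. Write
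$$\delta_BF=F|_{V_B}+\sum_ig_i\,\delta_Bf_i,\qquad \Theta_BF=F-\sum_ig_if_i.\tag{4}$$
Here functions on $V_B$ are regarded as functions on $V$ that depend only on the modes in $B$. By Theorem 1, $\Theta_BF$ is neutral at $B$.

List the subgroups by increasing order, and suppose $F$ is neutral at all those before $B$. Let $B'$ be one of them. Then $B''=B\cap B'$ also precedes $B$. Define a homomorphism $\mathcal M(A/B'')\to\mathcal M(A/B')\otimes\mathcal M(A/B)$, a variant of the comultiplication of Kontsevich et al. (2023), by
$$[k+B'']\mapsto[k+B']\otimes1\quad(k\in B),\qquad [k+B'']\mapsto1\otimes[k+B]\quad(k\notin B).$$
A zero-sum triple has zero, one or three entries in $B$, and the relations are respected in each case, as in Lemma 5.

This homomorphism carries $\delta_{B''}F$ to $\delta_{B'}(\delta_BF)$. The former has no component of positive degree, so $\delta_{B'}g_i=0$ for all $i$. Hence $\Theta_BF$ is still neutral at $B'$. The composition of the $\Theta_B$ in the listed order is the required operator.

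**Step 2. Necessity.** Let $H$ be $C^\infty$-reachable. Fix $B$, and let $F\in R$ depend only on the modes in $B$, so that $F$ is neutral at $B$.

For the flow $\phi^t$ of a generator $G$ and any smooth translation-invariant $F_1$, Theorem 1 shows that $u_t=\delta_B(F_1\circ\phi^t)$ solves
$$\partial_tu_t=\{u_t,G|_{V_B}\}.$$
This transport equation acts separately on each symbol degree, so composition with $\phi^t$ preserves neutrality at $B$. Thus $F\circ\Phi$ is neutral at $B$ for all $\Phi\in\mathcal G$.

Pass to the limit $\phi_H^t$ and differentiate at $t=0$. This shows that $\{F,H\}$ is neutral at $B$. By Theorem 1, the coefficients $g_i$ of $\delta_BH$ in (4) Poisson-commute with every such $F$. The differentials of the invariants of a finite group span the cotangent space on a dense set, so each $g_i$ is constant.

Finally, $g_i(0)$ depends only on a Taylor polynomial of $H$, which is neutral by Lemma 2 and Theorem 1. Hence $g_i=0$. □

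### B.4 Proof of Theorem 4

The quartic highest vectors of $\pi R$ are spanned by the $\pi(Mf)$. If $f$ is constant, this vector is neutral. If $f$ is linear, then $M=q_kq_{-k}$ and $\pi(Mf)=0$.

There remain the quadratic forms $f\in\mathbb C[\mu]$, which span trivial modules. Neutrality forces $\delta_0f=0$. Conversely, if $\delta_0f=0$, then $f$ is a linear combination of $0$-relations and is neutral by Lemma 5. So the complexified quotient is $\mathcal M_2(A)$.

For $A=\mathbb Z_N$, use Remark 1 and the formula $\dim\mathcal M_2^-(\mathbb Z_m)\otimes\mathbb Q=d(m)$ of Kontsevich et al. (2023, Section 11), as stated in Zhang (2024, Proposition 3.7). □

### B.5 Proof of Theorem 5

**Step 1. Polynomial cutoffs.** Fix a ball in $V$. For a symmetric set $S\subseteq A$, let $\rho_S$ be $\sum_{k\in S}(q_kq_{-k}+p_kp_{-k})$, scaled to be at most one on the ball. Put
$$u_{m,S}=\big(1-(1-\rho_S)^m\big)^N.$$
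This polynomial is divisible by $\rho_S^N$.

Suppose every monomial of $F$ has degree at least $j$ in the modes of $S$. On the ball, derivatives of $1-u_{m,S}$ of order $i$ are $O(m^{i/2}e^{-m\rho_S/2})$. Derivatives of $F$ of order $i'\le j$ are $O(\rho_S^{(j-i')/2})$. For $i+i'<j$, their product is $O(m^{-1/2})$. So $Fu_{m,S}\to F$ in $C^{j-1}$ on the ball.

**Step 2. Order zero.** Let $Y$ be a balanced monomial whose frequencies generate $C$. For each proper subgroup $C'\subsetneq C$, it has degree at least two in the modes of $C\setminus C'$. Multiplying successively by cutoffs $u_{m,C\setminus C'}$ therefore changes $Y$ arbitrarily little in $C^1$.

The product is killed by $\Delta_B$ if $B\supseteq C$, and it vanishes to order $2N$ on $V_B$ otherwise. So it is neutral. By $(*)$, SympFNO is $C^0$-universal on every grid.

**Step 3. Failure in (a).** Choose a non-real $b\in B$ and a coset $\kappa=k+B$ with $\kappa\ne-\kappa$. For $\Phi\in\mathcal G$ and $z\in V_B$, the Jacobian $D\Phi(z)$ commutes with the translations that fix $V_B$ pointwise. It is therefore block diagonal over the cosets of $B$.

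Along the flow of a generator $G$, Liouville's formula gives the logarithmic derivative of the determinant of the $\kappa$-block as
$$\sum_{l\in\kappa}\big(\partial_{q_l}\partial_{p_{-l}}-\partial_{q_{-l}}\partial_{p_l}\big)G.$$
This vanishes by Step 3 of Appendix B.1. Since $\mathcal G$ preserves $V_B$, the determinant is one for every $\Phi\in\mathcal G$.

The flow of the admissible Hamiltonian $\mu_b\mu_k$ multiplies $q_k,p_k$ by $e^{t\mu_b}$ and fixes the other modes in $\kappa$. Its block determinant at $z\in V_B$ is $e^{2t\mu_b(z)}$, which is not identically one. So $\mu_b\mu_k$ is not $C^1$-reachable.

**Step 4. Cases (b) and (c).** Let $H$ be an admissible polynomial, homogeneous of degree $j$ in the non-real modes. If $B$ contains a non-real frequency, then $A/B$ has exponent at most two by hypothesis, and $\Delta_B=0$.

Otherwise $\sigma$ fixes $V_B$ pointwise, so $\Delta_B^rH|_{V_B}=0$ for odd $r$. Since $\Delta_B$ differentiates only non-real modes, this restriction also vanishes unless $j=2r$.

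If $\mathcal M_2(A)=0$, then $\mathcal M_r(A/B)=0$ for all $r\ge2$, because $\mathcal M(A/B)$ is a quotient of $\mathcal M(A)$. Every admissible polynomial is then neutral, and $(*)$ gives (c).

In case (b), $H$ is neutral when $j\le3$. When $j\ge4$, let $S$ be the set of non-real frequencies. The polynomials $Hu_{m,S}$ are neutral and converge to $H$ in $C^3$ on the ball. Thus $(*)$ gives $C^2$-universality.

Now choose $k,l$ with $[k][l]\ne0$ in $\mathcal M_2(A)$. By (1) and Theorem 1, $\mu_k\mu_l\notin\mathfrak g$. By Lemma 2, it is not $C^3$-reachable.

**Step 5. Rings.** For $\mathbb Z_N$, case (a) holds exactly when $N$ is a product of two integers that are at least three. The other values of $N$ are $1$, $8$, the primes, and twice the primes. For primes $\ell$,
$$d(\ell)=\frac{(\ell-5)(\ell-7)}{24}\quad(\ell\ge5),\qquad d(2\ell)=\frac{(\ell-3)(\ell-5)}8\quad(\ell\ge3),$$
and $d(8)=0$. Theorem 4 now gives the stated lists. For a grid with two sides of length at least three, take $B$ to be the frequencies along one of them. □

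### B.6 Proof of Theorem 6

Add the generators $i\mu_k$ and $iq_0\mu_k$, and let $\widetilde U$ be the resulting analogue of $U$. The proof of Lemma 3 still applies. The derivations $\partial_{q_0},\partial_{p_0}$ map the new generators into $\widetilde U$, and $q_0\mu_k\in\widetilde U$ gives $W\mu_k\subseteq\widetilde U$. So $\widetilde U$ is a Poisson algebra containing $U$ and $\mathbb C[\mu]$.

For every balanced monomial $M=\prod_kq_k^{n_k}$, it contains both $\pi M$ and
$$\{\pi M,\mu_k\}=(n_k-n_{-k})(M-\sigma M).$$
Hence it contains $M$. It therefore contains all highest vectors of $R$, so $\widetilde U=R$. Lemma 1, applied to the enlarged group, and polynomial approximation complete the proof. □
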